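# A Short Derivation of the B-Subdifferential of the Metric Projectors over the Epigraphs of the Weighted ℓ₁ and ℓ∞ Norms

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu, Han, Wang and Chen characterized the B-subdifferential of the metric projector over the epigraph of the ℓ∞ norm with positive weights. We give a short, self-contained proof of their theorem that covers every point and both inclusions. The last coordinate of the projection is a maximum of finitely many linear functions, and we show that the maximizers label the elements of the B-subdifferential. The same description gives the directional derivative, the points of differentiability and Clarke's generalized Jacobian. The weighted ℓ₁ case follows by duality.

**Key words:** *metric projector, B-subdifferential, epigraph, weighted ℓ₁/ℓ∞ norm*

**Mathematics Subject Classification:** *90C25, 49J52, 65K05*

## 1 Introduction

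Generalized derivatives of the metric projector over a closed convex cone enter both semismooth Newton methods and the sensitivity analysis of conic programs. For $W=\mathrm{diag}(w_1,\dots,w_n)$ with all $w_i>0$, this paper concerns the mutually dual cones

$$\mathcal K_1^w=\{(x,t)\in\Re^n\times\Re:\|Wx\|_1\le t\},\qquad \mathcal K_\infty^w=\{(x,t)\in\Re^n\times\Re:\|W^{-1}x\|_\infty\le t\}.$$

For unit weights, Ding, Sun and Toh [3] computed the projector and its directional derivative. Wu, Ding, Sun and Toh [14] treated the vector $k$-norm. The weighted projection formula is attributed in [7] to Wang [13] and also appears in Chierchia et al. [1, Proposition 3.6]. Liu, Han, Wang and Chen [7] obtained the differential properties in the weighted case. Our subject is their main theorem, the exact description of the B-subdifferential [7, Theorem 4.3].

Their proof starts from a sorting formula for the projection and the critical cone theorem of Haraux [5] and Pang [9]. It computes the directional derivative in five cases, deduces the Jacobians, and classifies their limits in three further cases with subcases. The construction of a sequence attaining each listed matrix is not written out.

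General polyhedral theory offers another route, through Robinson's normal manifold [11] and the calculus of piecewise smooth maps of Pang and Ralph [10] and Scholtes [12]. In addition to that theory, one must determine the faces of the cone, their normal cones, and the cells containing the given point. The more easily computed Jacobian of Han and Sun [4] contains the B-subdifferential, but for general polyhedra it can be larger [6, 15].

The proof given here uses one scalar identity in place of these tools. We exhibit linear functions $\lambda_j$ and matrices $V_j$ with two properties:

- the projection of $z$ is $V_jz$ whenever $j$ maximizes $\lambda_j(z)$;
- every $j$ is the only maximizer at some point $d$.

If $j$ is a maximizer at $z$, it is then the only maximizer at $z+\varepsilon d$ for every $\varepsilon>0$. This observation proves both inclusions of the theorem, by the same argument at every point. No sorting, tangent cones, critical cones or face enumeration is needed.

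Two ideas come from earlier work. Writing a projection threshold as a maximum of averages is familiar for the simplex and the ℓ₁ ball; see, e.g., Condat [2, Remark 1]. Describing limiting Jacobians by essentially active pieces is standard [12]. Our contribution is to take the maximum over all sign patterns, which makes it immediate that every maximizer is essentially active.

Section 2 fixes the definitions, Section 3 establishes the two properties, and Section 4 derives the differential properties. Section 5 concludes. The complete proof of the main theorem consists of Proposition 3.1, observations (4.1)–(4.2), and Theorems 4.2 and 4.3. Subsection 4.3, which that proof does not use, recovers the other formulas of [7] with two corrections.

**Notation.** We write $z=(x,t)$ and $a_+=\max\{a,0\}$. The symbol $\circ$ is the componentwise product, $x_{\mathcal I}$ is the subvector indexed by $\mathcal I$, and $\|\cdot\|$ is the Euclidean norm. Unlike [7], we set $\mathrm{sgn}(0)=1$.

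## 2 Preliminaries

For a nonempty closed convex set $C$, let $\Pi_C(z)$ be the point of $C$ nearest to $z$. We have $\Pi_C(z)=p$ whenever

$$p\in C,\qquad \langle z-p,p\rangle=0,\qquad \langle z-p,q\rangle\le0\quad\text{for all }q\in C, \tag{2.1}$$

because these conditions give $\|z-q\|^2\ge\|z-p\|^2+\|p-q\|^2$ for $q\in C$.

For a locally Lipschitz map $g$, the B-subdifferential $\partial_Bg(z)$ is the set of limits of $g'(z^k)$, where $z^k\to z$ and $g$ is Fréchet differentiable at each $z^k$. Clarke's generalized Jacobian is $\partial g(z)=\mathrm{conv}\,\partial_Bg(z)$. The one-sided directional derivative is denoted by $g'(z;d)$.

We abbreviate $\Pi=\Pi_{\mathcal K_\infty^w}$. Moreau's decomposition [8] states that the projectors over a closed convex cone and its polar sum to the identity. Since the polar of $\mathcal K_1^w$ is $-\mathcal K_\infty^w$,

$$\Pi_{\mathcal K_1^w}(z)=z+\Pi(-z). \tag{2.2}$$

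It therefore suffices to study $\Pi$.

## 3 The Projection over $\mathcal K_\infty^w$

Given $z=(x,t)$, the function $\theta\mapsto\theta-t-\sum_iw_i(|x_i|-w_i\theta)_+$ is continuous and increases strictly from $-\infty$ to $+\infty$. Let $\vartheta=\vartheta(z)$ be its zero, so that

$$\vartheta-t=\sum_{i=1}^nw_ir_i,\qquad r_i:=(|x_i|-w_i\vartheta)_+. \tag{3.1}$$

Evaluating the function at $0$ shows that $\vartheta$ is negative, zero or positive according as $t+\|Wx\|_1$ is. Put

$$\alpha=\{i:|x_i|>w_i\vartheta\},\qquad\beta=\{i:|x_i|=w_i\vartheta\},\qquad\gamma=\{i:|x_i|<w_i\vartheta\}.$$

Equation (3.1) reads $\vartheta=(t+\sum_{i\in\alpha}w_i|x_i|)/(1+\sum_{i\in\alpha}w_i^2)$. This is the relation expressed by sorting in [7, (3.1)–(3.2)], so $\vartheta,\alpha,\beta,\gamma$ have the same meaning as there.

For a *pattern* $\sigma\in\{-1,0,1\}^n$, define

$$a_\sigma=(\sigma\circ w,1),\qquad \lambda_\sigma(z)=\frac{\langle a_\sigma,z\rangle}{\|a_\sigma\|^2},\qquad V_\sigma=\mathrm{diag}(1-\sigma_1^2,\dots,1-\sigma_n^2,0)+\frac{a_\sigma a_\sigma^T}{\|a_\sigma\|^2}. \tag{3.2}$$

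Thus $V_\sigma z=(y,\lambda_\sigma(z))$, where $y_i=x_i$ if $\sigma_i=0$ and $y_i=\sigma_iw_i\lambda_\sigma(z)$ otherwise. A *label* is either a pattern or the extra symbol $*$, for which we set $\lambda_*=0$ and $V_*=0$. Let

$$J(z)=\{j:\lambda_j(z)\ge\lambda_k(z)\text{ for all labels }k\},\qquad U_j=\{z:J(z)=\{j\}\}.$$

Finally, call $\sigma$ *admissible* at $z$ if, for every $i$,

$$|x_i|\le w_i\vartheta\ \text{ when }\sigma_i=0,\qquad \sigma_ix_i=|x_i|\ge w_i\vartheta\ \text{ when }\sigma_i\ne0. \tag{3.3}$$

Each coordinate allows at least one choice, so admissible patterns exist.

**Proposition 3.1.** *Let $w\in\Re^n_{++}$ and $z\in\Re^n\times\Re$.*

*(i) We have $\max_\sigma\lambda_\sigma(z)=\vartheta$, and the maximizing patterns are exactly the admissible ones. Hence $\sigma\in J(z)$ if and only if $\sigma$ is admissible and $\vartheta\ge0$, while $\ast\in J(z)$ if and only if $\vartheta\le0$.*

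*(ii) $\Pi(z)=V_jz$ for every $j\in J(z)$.*

*(iii) Every $U_j$ is open and nonempty.*

*Proof.* (i) By (3.1),

$$\|a_\sigma\|^2\big(\vartheta-\lambda_\sigma(z)\big)=\sum_{i=1}^nw_i\big[r_i-(\sigma_ix_i-\sigma_i^2w_i\vartheta)\big].$$

Since $r_i=\max\{0,\ x_i-w_i\vartheta,\ -x_i-w_i\vartheta\}$, each bracket is nonnegative. It vanishes exactly when (3.3) holds for that index.

(ii) Let $(v,\tau)\in\mathcal K_\infty^w$. If $j=*$, then $\vartheta\le0$, so $\langle z,(v,\tau)\rangle\le(\|Wx\|_1+t)\tau\le0$. Thus (2.1) holds with $p=0$.

If $j=\sigma$, then $\lambda_\sigma(z)=\vartheta\ge0$ and $\sigma$ is admissible. By (3.3) and (3.1), the point $p=V_\sigma z$ lies in $\mathcal K_\infty^w$, and $z-p=(\sigma\circ r,-\sum_iw_ir_i)$. Therefore

$$\langle z-p,(v,\tau)\rangle=\sum_{i=1}^nr_i(\sigma_iv_i-w_i\tau)\le0.$$

At $(v,\tau)=p$ each term vanishes: its first factor is zero if $\sigma_i=0$, and its second factor is zero otherwise. Again (2.1) holds.

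(iii) Each $U_j$ is defined by finitely many strict linear inequalities, so it is open. Clearly $(0,-1)\in U_*$. At the point $(2\sigma\circ w,\ 1-\|\sigma\circ w\|^2)$, equation (3.1) holds with $\vartheta=1$, and $\sigma$ is the only admissible pattern. By (i), this point lies in $U_\sigma$. □

## 4 Differential Properties of the Projector

Two observations about maxima of finitely many linear functions will be used. Strict inequalities survive small perturbations, so

$$J(z')\subseteq J(z)\quad\text{for all }z'\text{ near }z. \tag{4.1}$$

The sum of a weak inequality and a strict one is strict, so

$$z+\varepsilon d\in U_j\quad\text{whenever }j\in J(z),\ d\in U_j,\ \varepsilon>0. \tag{4.2}$$

Throughout this section, $w\in\Re^n_{++}$ and $z=(x,t)\in\Re^n\times\Re$ are arbitrary unless stated otherwise.

### 4.1 The directional derivative

**Theorem 4.1.** *For every $d\in\Re^n\times\Re$, we have $\Pi'(z;d)=V_jd$, where $j$ is any maximizer of $\lambda_j(d)$ over $J(z)$. Moreover, $\Pi(z+d)=\Pi(z)+\Pi'(z;d)$ for all $d$ near $0$.*

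*Proof.* The values $\lambda_k(z)$, $k\in J(z)$, are equal. Hence, by (4.1), such a $j$ belongs to $J(z+\varepsilon d)$ whenever $\varepsilon>0$ and $\|\varepsilon d\|$ is less than a positive constant depending only on $z$ and $w$. Proposition 3.1(ii) then gives $\Pi(z+\varepsilon d)-\Pi(z)=\varepsilon V_jd$, which proves both statements. □

In particular, $\partial_B\Pi(z)$ equals the B-subdifferential of $\Pi'(z;\cdot)$ at $0$, which is [7, Proposition 4.4].

### 4.2 The subdifferential

We first identify the Jacobians.

**Theorem 4.2.** *The projector $\Pi$ is Fréchet differentiable at $z$ if and only if $J(z)$ is a singleton $\{j\}$. In that case $\Pi$ coincides with $V_j$ near $z$.*

*Proof.* By Proposition 3.1, $\Pi$ coincides with $V_j$ on the open set $U_j$.

Conversely, suppose that $\Pi'(z)$ exists, and let $j\in J(z)$. By (4.2) and Proposition 3.1(ii),

$$\Pi(z+\varepsilon d)-\Pi(z)=\varepsilon V_jd\qquad(d\in U_j,\ \varepsilon>0).$$

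Thus the linear maps $\Pi'(z)$ and $V_j$ agree on the nonempty open set $U_j$, and so are equal. The last row of $V_j$ is $a_\sigma^T/\|a_\sigma\|^2$ for $j=\sigma$ and zero for $j=*$, so it determines $j$. Hence $J(z)$ is a singleton. □

By Proposition 3.1(i), the criterion says that either $\vartheta<0$, or $\vartheta>0$ and $\beta=\emptyset$. When $t\ge\|W^{-1}x\|_\infty$ we have $\vartheta=t$, and $\beta$ is empty exactly when this inequality is strict. The points of differentiability are therefore those listed in [7, Theorem 4.2]:

- $t<-\|Wx\|_1$;
- $t>\|W^{-1}x\|_\infty$;
- $-\|Wx\|_1<t<\|W^{-1}x\|_\infty$ and $\beta=\emptyset$.

We come to the main theorem. Its explicit form (4.4) is [7, Theorem 4.3], here stated at every point.

**Theorem 4.3.** *We have*

$$\partial_B\Pi(z)=\{V_j:j\in J(z)\}. \tag{4.3}$$

*Explicitly, $V\in\partial_B\Pi(z)$ if and only if there are a partition of $\beta$ into possibly empty sets $\beta_1,\beta_2$ and a vector $\delta\in\{-1,1\}^n$ with $\delta_ix_i=|x_i|$ for all $i$, such that*

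$$V=P^T\begin{bmatrix}I_{|\bar\gamma|}&0\\0&ss^T\end{bmatrix}P,\qquad s=\bar\varrho\,\big((\delta\circ w)_{\bar\alpha},1\big). \tag{4.4}$$

*Here $\bar\gamma=\gamma\cup\beta_1$, $\bar\alpha=\beta_2\cup\alpha$, and $P$ is the permutation matrix with $P(h,\eta)=(h_{\bar\gamma},h_{\bar\alpha},\eta)$. The scalar $\bar\varrho$ is*

$$\bar\varrho=\begin{cases}0,&\vartheta<0,\\[2pt] 0\ \text{ or }\ \big(1+\sum_{i=1}^nw_i^2\big)^{-1/2},&\vartheta=0\text{ and }|\bar\alpha|=n,\\[2pt] \big(1+\sum_{i\in\bar\alpha}w_i^2\big)^{-1/2},&\text{otherwise.}\end{cases}$$

*Proof.* By Theorem 4.2 and (4.1), every Jacobian of $\Pi$ near $z$ lies in the finite set $\{V_j:j\in J(z)\}$. Hence so does every element of $\partial_B\Pi(z)$.

Conversely, let $j\in J(z)$ and choose $d\in U_j$. By (4.2) and Theorem 4.2, $\Pi'(z+\varepsilon d)=V_j$ for all $\varepsilon>0$. Letting $\varepsilon\downarrow0$ gives $V_j\in\partial_B\Pi(z)$. This proves (4.3).

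It remains to match the notation. By (3.3), the admissible patterns are exactly those equal to $0$ on $\bar\gamma$ and to $\delta$ on $\bar\alpha$, for some $\beta_1,\beta_2,\delta$ as above. They belong to $J(z)$ exactly when $\vartheta\ge0$, and their matrices are (4.4) with $\bar\varrho=1/\|a_\sigma\|$. The choice $\bar\varrho=0$ is available exactly when $\vartheta\le0$, that is, when $*\in J(z)$. It occurs only with $\bar\gamma=\emptyset$, and so gives $V_*=0$. □

Taking convex hulls and using (2.2), we obtain

$$\partial\Pi(z)=\mathrm{conv}\{V_j:j\in J(z)\},\qquad \partial_B\Pi_{\mathcal K_1^w}(z)=\{I-V_j:j\in J(-z)\}.$$

### 4.3 Reduction to the index set $\beta$

In [7, Theorems 4.1 and 4.5], the directional derivative and Clarke's generalized Jacobian are expressed through a cone in $\Re^{|\beta|}\times\Re$. We now derive these forms. If $\vartheta<0$, then $\Pi$ vanishes near $z$, so we assume $\vartheta\ge0$. Set

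$$e=\mathrm{sgn}(x),\qquad \varrho=\Big(1+\sum_{i\in\alpha}w_i^2\Big)^{-1/2},\qquad u=\varrho w_\beta,$$

$$\mathcal K=\begin{cases}\{(y,\tau):y_i\le u_i\tau\text{ for all }i\in\beta\},&\vartheta>0,\\ \mathcal K_\infty^u,&\vartheta=0.\end{cases}$$

For $\beta=\emptyset$ these cones are $\Re$ and $\Re_+$, respectively. The proofs of Theorem 4.1 and (4.3) remain valid for $n=0$, with the cone $\Re_+$ and one empty pattern.

Let $E$ be the orthogonal projector of $\Re^n\times\Re$ onto the coordinates in $\gamma$, and define the linear map

$$A(h,\eta)=\Big((e\circ h)_\beta,\ \varrho\big(\eta+\textstyle\sum_{i\in\alpha}e_iw_ih_i\big)\Big).$$

**Theorem 4.4.** *If $t\ge-\|Wx\|_1$, then, for every $d\in\Re^n\times\Re$,*

$$\Pi'(z;d)=Ed+A^T\Pi_{\mathcal K}(Ad),\qquad \partial\Pi(z)=\{E+A^TMA:M\in\partial\Pi_{\mathcal K}(0)\}. \tag{4.5}$$

*Proof.* Mark with a tilde the objects associated with $\mathcal K_\infty^u$. Let $c=(u,1)$ if $\vartheta>0$, and $c=0$ if $\vartheta=0$. The convex sets $\mathcal K_\infty^u$ and $c+\mathcal K$ coincide near their common point $c$, so their projectors coincide near $c$. Hence

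$$\Pi_{\mathcal K}=\tilde\Pi'(c;\cdot),\qquad\partial_B\Pi_{\mathcal K}(0)=\partial_B\tilde\Pi(c).$$

By Proposition 3.1(i), $\tilde J(c)$ is $\{0,1\}^{|\beta|}$ if $\vartheta>0$, and consists of all labels if $\vartheta=0$. Thus $\sigma\mapsto\tilde\sigma=(e\circ\sigma)_\beta$, together with $*\mapsto *$ when $\vartheta=0$, is a bijection $j\mapsto\tilde\jmath$ from $J(z)$ onto $\tilde J(c)$.

The definition of $A$ gives $AA^T=I$ and $A^T\tilde a_{\tilde\sigma}=\varrho a_\sigma$, whence $\|\tilde a_{\tilde\sigma}\|=\varrho\|a_\sigma\|$. Substituting in (3.2), we find

$$\lambda_j(d)=\varrho\,\tilde\lambda_{\tilde\jmath}(Ad),\qquad V_j=E+A^T\tilde V_{\tilde\jmath}A$$

for every pattern $j\in J(z)$. These identities also hold if $j=*\in J(z)$, since then $\vartheta=0$, $\gamma=\emptyset$ and $E=0$.

Theorem 4.1, applied at $z$ and at $c$, now gives the first formula in (4.5). Applying (4.3) at both points and taking convex hulls gives the second. □

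In coordinates, the first formula says that $(\bar h,\bar\eta)=\Pi'(z;(h,\eta))$ is determined by

$$\bar h_\gamma=h_\gamma,\qquad \bar h_\alpha=\bar\eta\,(e\circ w)_\alpha,\qquad \big((e\circ\bar h)_\beta,\ \varrho^{-1}\bar\eta\big)=\Pi_{\mathcal K}\big(A(h,\eta)\big).$$

**Remark 4.5.** These are the formulas of [7, Theorems 4.1 and 4.5], with the cone denoted there by $\mathcal D^{u_\beta}_{|\beta|}$ read as $\mathcal K_\infty^u$. They incorporate two necessary corrections, neither of which affects the main theorem.

1. The convention $\mathrm{sgn}(0)=0$ cannot be used. For $n=1$, $w=1$, $z=0$ and $(h,\eta)=(1,0)$, it gives $\bar\eta=0$, whereas $\Pi'(0;(1,0))=\Pi(1,0)=(\tfrac12,\tfrac12)$.
2. The reduced formula for $\partial\Pi(z)$ requires $t\ge-\|Wx\|_1$. For smaller $t$, the version in [7] takes $\mathcal K=\Re_+$ and produces nonzero matrices, whereas $\partial\Pi(z)=\{0\}$.

## 5 Conclusions

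For positive weights, the set $J(z)$ of maximizing labels determines the local behavior of the projector over $\mathcal K_\infty^w$. It labels the B-subdifferential, it is a singleton exactly at the points of differentiability, and a second maximization over it gives the directional derivative. Counting the labels shows that $\partial_B\Pi(z)$ has $2^{|\beta|}$ elements when $\vartheta>0$, has $3^{|\beta|}+1$ elements when $\vartheta=0$, and has one element when $\vartheta<0$.
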